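# Peak Shaving by One Price Vector: An O(log log n) Existence Bound for Randomized Minmax Appliance Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A home controller can respond to day-ahead prices by keeping its largest hourly cost small. We ask whether some price makes a whole population of such controllers shave the aggregate peak. We consider non-preemptive appliance tasks with arbitrary windows, rates and lengths on $n$ time slots, and make two assumptions. The probabilities of a household's choices are continuous in the price, and no task uses a slot more than $M$ times as expensive as every slot of an alternative placement. The $minMax$ algorithm of Xiao et al. meets both after an arbitrarily small random perturbation. We prove that one price vector, common to all households, keeps the expected load of every slot within a factor $O(\log\log n)$ of the optimal centralized peak, whatever $M$ is. The factor is constant for boundedly many scales of task length, and is 1 for one-slot tasks. The price depends on the population, and the proof shows existence only. If households instead minimize their largest cost by pre-cooling, then for any fixed heat loss rate there is a population on which every price loses a factor $\Omega(\sqrt n)$. Individual caps on the cooling devices alone restore the guarantee.**

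***Index Terms*—smart grid, demand-response, price setting, peak shaving**

## I. Introduction

A market-based Demand-Response (DR) program gives the operator a single instrument, the price of each time slot. The homes make every scheduling decision. The value of the program therefore depends on how close the best price can come to direct control of the appliances.

Xiao, Li, Boutaba and Hong [1] observed that homes which minimize their total bill tend to move the peak to the cheapest hour. They proposed that each home minimize its maximum hourly cost, and gave a greedy algorithm, $minMax$, for this objective. In their simulations, a well-tuned price brought the aggregate load close to that of direct peak minimization. They gave no guarantee for such a price. They also suggested that pricing may have to be combined with mandatory consumption caps. Three obstacles stand in the way of a guarantee:

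- **The cost is not linear**: the usual market-clearing prices, obtained from linear programming (LP) duality, can lose a factor $n/2$ on $minMax$ households (Section V).
- **Tasks are atomic**: a maximum does not distinguish a task that covers one congested slot from a task that covers many.
- **Controllers are heuristics**: a home need not solve its own NP-hard problem well, and different homes may run different algorithms.

We assume only that responses are continuous in the price and that they avoid slots which are much more expensive than an available alternative. Under these two assumptions we obtain three results.

First, some common price keeps every expected slot load within a factor $l_{max}$ of the centralized optimum, where $l_{max}$ is the largest task length (Theorem 1). Second, and this is our main result, the factor can be reduced to $O(\log 2K)$, where $K\le 1+\log_2 l_{max}$ is the number of dyadic classes of task lengths (Theorem 2). Thus, for appliances, no capping or control scheme that respects the deadlines beats the best price by more than $O(\log\log n)$ in expected load. Third, we show that Heating, Ventilation and Cooling (HVC) devices behave differently. With a fixed heat loss rate, homes that pre-cool to minimize their maximum cost can force a loss of $\Omega(\sqrt n)$ under every price (Theorem 3). It is then enough to place individual caps on the HVC devices (Theorem 4).

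Our prices depend on the tasks and on the controllers. They are obtained from fixed-point theorems, and we do not give an efficient algorithm for finding them.

Section II discusses earlier work. Section III sets up the problem and proves the results for appliances, and Section IV treats HVC devices. Section V gives examples that mark the limits of the results, and Section VI concludes.

## II. Related work

Pricing is best understood when users minimize their total payment. Chawla et al. [2] use LP duality to price jobs with windows and lengths. They obtain near-optimal welfare in large markets, provided that every job takes an exactly cheapest interval under a prescribed tie-breaking rule. Mehrabi et al. [3] and Shang et al. [4] study how to set and learn electricity prices for bill-minimizing homes. Chawla, Miller and Teng [5] use a hierarchy of intervals to construct bundle prices for welfare maximization. These analyses rely on users optimizing the posted payment, which $minMax$ homes do not do.

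The maximum hourly cost is a demand charge with time-dependent weights. Shah and Marden [6] compare unweighted demand charges with coincident peak pricing for divisible loads. Kamyar and Peet [7] optimize thermostats and rates under demand charges. Bottleneck games [8] also have maximum-type costs, but there the costs come from congestion and are not posted. Peak minimization by a central scheduler is studied in [9], [10], [11], where the difficulty lies in producing an integral schedule. To our knowledge, no earlier work bounds the loss of the best common price for non-preemptive tasks under the minmax objective.

We borrow several techniques. Fixed-point proofs for the existence of tolls appear in Cole et al. [12], and our Theorem 1 is an excess-demand argument of this classical kind. One weight per resource is known to suffice for balancing divisible single-resource jobs [13], [14], and our counting of price tiers resembles the expansion arguments used there. The smoothing in Lemma 2 follows Rubio de Francia's construction of weights [15]. The induction in Lemma 3 is that of the Lovász Local Lemma [16].

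## III. Price Setting for Appliance Tasks

### A. Problem formulation

The horizon consists of $n\ge2$ slots. As in [1], each task $d_i=(s_i,f_i,r_i,l_i)$ belongs to a household and draws power $r_i>0$ during $l_i$ consecutive slots of its window $\{s_i,\dots,f_i\}$. We call such a set of slots a *position* of the task, and assume that every task has one. A persistent load is a task with exactly one position.

Let $OPT$ be the smallest aggregate peak of a fractional schedule, in which each task may be split among its positions. No schedule that respects the windows has a peak below $OPT$. Table I collects the notation.

TABLE I. Problem Parameters

| | |
|---|---|
| $l_{max}$ | the largest task length |
| $K$ | the number of distinct values of $\lfloor\log_2 l_i\rfloor$ |
| $r$ | the smallest task rate |
| $R$ | an upper bound on the load of one household in one slot |
| $p_t$ | the price of slot $t$ |
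| $p[I]$ | $\max_{t\in I}p_t$ |
| $\pi_{i,I}(p)$ | the probability that task $i$ takes position $I$ under $p$ |
| $L_t(p)$ | the expected aggregate load $\sum_i r_i\sum_{I\ni t}\pi_{i,I}(p)$ |

The operator announces one vector $p>0$, and the households choose their schedules independently of each other. We assume the following for some constant $M>1$.

**(A1) Continuity.** Every $\pi_{i,I}$ is a continuous function of $p$.

**(A2) Sensitivity.** If $\pi_{i,I}(p)>0$, then $p[I]\le M\,p[I']$ for every position $I'$ of task $i$.

Assumption (A2) says nothing about how a home chooses among positions of comparable price. Assumption (A1) can be obtained by *dithering*. The controller draws independent $\xi_t$ uniformly from $[1,1+\delta]$ and runs on the prices $\tilde p_t=\xi_tp_t$. Here $\delta>0$ may be arbitrarily small.

The $minMax$ algorithm of [1] first places the tasks that have only one position. It then places the others one at a time. Each goes to the earliest position that minimizes the largest resulting cost, price times household load, over the slots of that position.

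LEMMA 1: *The following controllers satisfy (A2): (a) $minMax$, for any $M\ge R/r$; (b) exact minimization of the largest slot cost, then the second largest, and so on, for any $M\ge R/r$; (c) any controller that pays at most $\alpha$ times the cheapest possible bill for each task, for any $M\ge\alpha l_{max}$. Dithering a measurable controller that satisfies (A2) yields (A1), and (A2) with constant $(1+\delta)M$.*

For (a), the score of the chosen position $I$ is at least $r\,p[I]$, and the score of any position $I'$ is at most $R\,p[I']$.

For (b), suppose that $r\,p[I]>R\,p[I']$, and move the task from $I$ to $I'$. The most expensive slot of $I$ is not in $I'$, so its cost falls from a value of at least $r\,p[I]$. Every slot whose cost rises ends at no more than $R\,p[I']$. The sorted cost vector therefore decreases lexicographically, a contradiction.

For (c), the bill for position $I$ lies between $r_i\,p[I]$ and $r_il_i\,p[I]$.

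Finally, the law of $\tilde p$ is continuous in $p$ in total variation, which gives (A1). The inequalities $p\le\tilde p\le(1+\delta)p$ give (A2). □

We bound expected loads, and these control the realized peak. The load $X_t$ of slot $t$ is a sum of independent terms in $[0,R]$, so $\mathbb E\,e^{X_t/R}\le e^{(e-1)L_t/R}$. By Markov's inequality and a union bound, with probability at least $1-\eta$,

$$\max_t X_t\le 2\max_t L_t(p)+R\ln(n/\eta).$$

The last term depends on the size of a single household and does not grow with the population.

### B. Price setting for short tasks

We use the following consequence of Brouwer's theorem twice. Let $F:[0,V]^B\to\mathbb R^B$ be continuous, with $B$ finite, and let $c\in\mathbb R^B$. The map that clips each coordinate of $v+F(v)-c$ to $[0,V]$ has a fixed point $v$, and at this point

$$v_b>0\ \Rightarrow\ F_b(v)\ge c_b,\qquad v_b<V\ \Rightarrow\ F_b(v)\le c_b. \tag{1}$$

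THEOREM 1: *Under (A1) and (A2), there is a price vector $p$ with $L_t(p)\le l_{max}\,OPT$ for every slot $t$. In particular, pricing attains $OPT$ when all tasks have length one.*

Apply (1) with one coordinate per slot, $V=n+1$, $p_t=M^{v_t}$, $F_t=L_t(p)$ and $c_t=l_{max}OPT$. Suppose that some slot has $L_t>c_t$. Then $v_t=V$, so the $n+1$ nested sets $S_j=\{t:v_t\ge j\}$, $1\le j\le V$, are nonempty. Two consecutive ones coincide, say $S=S_j=S_{j+1}$. By (1),

$$\sum_{t\in S}L_t>|S|\,l_{max}OPT.$$

If a task occupies a slot of $S_{j+1}$ with positive probability, then by (A2) each of its positions meets $S_j=S$. All such tasks also load $S$ in an optimal fractional schedule, so their rates sum to at most $|S|\,OPT$. Each contributes at most $l_{max}r_i$ to the left side, a contradiction. □

### C. Price setting for tasks of arbitrary length

THEOREM 2: *There is an absolute constant $C$ such that, under (A1) and (A2), some price vector $p$ satisfies*

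$$L_t(p)\le C\log_2(2K)\cdot OPT\qquad\text{for every slot }t.$$

*All its entries lie between $1$ and $M^{17+\lceil3\log_2n\rceil}$.*

The loss in Theorem 1 arises because a task is counted once for every congested slot that it covers. We will count it once, at a *checkpoint* that matches its size. For this to work, sizes must be measured on a rescaled time axis, and the checkpoints must avoid points that many smaller tasks cross. We construct the axis, then the checkpoints, then the price, and finally bound the load.

Scale the rates so that $OPT=1$. Then $\sum_ir_i\le n$. Let $\Delta$ be the least integer with $16^{\Delta-1}\ge54K$, so that $\Delta=O(\log 2K)$. Let $k_0$ be the largest integer with $2\cdot16^{k_0}\le1/(3n)$, so that $16^{-k_0}<96n$. For a position $I$ of length $l$, let $I^+$ be $I$ together with the $l$ slots on each side of it that lie in the horizon.

**Step 1: rescaling time.** Let

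$$Y=\Big\{y\in\mathbb R^n:\ y_t\ge\tfrac1{3n}\ \text{for all }t,\ \ \sum_ty_t\le1\Big\}.$$

Given $y\in Y$, lay the slots out in order from $0$ along the real line, with slot $t$ as a half-open interval of length $y_t$. We identify a set of slots $I$ with its image, whose length is $y(I)=\sum_{t\in I}y_t$. All distances below are measured on this line.

A *piece* $P=(i,I_P,\sigma_P)$ consists of a task, one of its positions, and an integer $\sigma_P\in[k_0,-1]$. It is *admissible* for $y$ if $I_P$ minimizes $y(\cdot)$ among the positions of task $i$ and

$$2\cdot16^{\sigma_P}\le y(I_P)\le32\cdot16^{\sigma_P}.$$

Every task has an admissible piece. A *splitting* $\mu$ gives each piece a mass $\mu_P\ge0$, with the masses of the pieces of task $i$ summing to $r_i$. Put $h_P=\Delta(\lfloor\sigma_P/\Delta\rfloor+2)$. This is a multiple of $\Delta$, and

$$\sigma_P+\Delta+1\le h_P\le\sigma_P+2\Delta. \tag{2}$$

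For an integer $k\ge\sigma_P$ and a real $z$, define

$$\varphi_{P,k}(z)=\mu_P\,16^{\sigma_P-k}\,\mathbf 1\big[\operatorname{dist}(z,I_P)\le40\cdot16^k\big],$$

$$N_0=\sum_P\varphi_{P,\sigma_P},\qquad N_1=\sum_P\ \sum_{\sigma_P<k<h_P}\varphi_{P,k},\qquad N_2=\sum_P\varphi_{P,h_P}.$$

LEMMA 2: *There are $y\in Y$ and a splitting $\mu$ supported on admissible pieces such that:*

*(a) $y(I^+)\le27K\,y(I)$ for every position $I$ of every task;*

*(b) every slot contains a point $z$ with $N_0(z)\le500$, $N_1(z)\le500\Delta$ and $N_2(z)\le500$.*

Let $\Psi=\Delta N_0+N_1+\Delta N_2$, and let $\Lambda_t(y,\mu)$ be the average of $\Psi$ over slot $t$. This average is continuous in $(y,\mu)$. With $j$ ranging over the $K$ values of $\lfloor\log_2l_i\rfloor$, define

$$(Ay)_t=\frac1K\sum_j\frac1{9\cdot2^j}\sum_{s:\,|s-t|\le4\cdot2^j}y_s,$$

where $s$ and $t$ are slot indices. Note that $\sum_t(Ay)_t\le\sum_ty_t$.

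Send $(y,\mu)$ to the set of all pairs $(y',\mu')$ of the following form. The splitting $\mu'$ is supported on pieces admissible for $y$, and

$$y'_t=\tfrac13\big(\tfrac1n+q_t+(Ay)_t\big),$$

where $q$ is a probability vector supported on the slots that maximize $\Lambda_t(y,\mu)$. This correspondence maps a compact convex set to itself. It has a closed graph and nonempty convex values. By Kakutani's theorem [17] it has a fixed point $(y,\mu)$.

For (a), let $I$ have length $l$ with $2^j\le l<2^{j+1}$. The indices of a slot of $I$ and a slot of $I^+$ differ by less than $4\cdot2^j$. Hence every $t\in I$ has

$$y_t\ge\tfrac13(Ay)_t\ge\frac{y(I^+)}{27K\,2^j}.$$

Summing over $t\in I$ gives (a).

For (b), an admissible piece satisfies

$$\int\varphi_{P,k}\le\mu_P\big(y(I_P)+80\cdot16^{\sigma_P}\big)\le41\,\mu_P\,y(I_P).$$

By (2), the coefficients of its terms in $\Psi$ sum to at most $4\Delta$. Comparison with an optimal fractional schedule gives

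$$\sum_P\mu_P\,y(I_P)=\sum_ir_i\min_Iy(I)\le OPT\sum_ty_t\le1.$$

Since $q\le3y$, we obtain

$$\max_t\Lambda_t=\sum_tq_t\Lambda_t\le3\sum_ty_t\Lambda_t\le3\int\Psi\le492\Delta.$$

Every slot contains a point at which $\Psi$ is at most its average over that slot. □

We now fix $y$ and $\mu$, and discard the pieces of mass zero.

**Step 2: choosing checkpoints.** For any integer $k$, a *$k$-cell* is an interval $[j16^k,(j+1)16^k)$ with $j\in\mathbb Z$. Let $\hat I_P$ be the union of the $(h_P-2\Delta)$-cells that meet $I_P$. By (2), $\hat I_P$ has length at most $34\cdot16^{\sigma_P}$, and each of its points is within $16^{\sigma_P}$ of $I_P$. Define

$$f_k(x)=\sum_{P:\ \sigma_P<k<h_P}\mu_P\mathbf 1[x\in\hat I_P],\qquad g_h(x)=\sum_{P:\ h_P=h}\mu_P\mathbf 1[x\in\hat I_P].$$

LEMMA 3: *For each $k\in[k_0,-1]$ and each $k$-cell in $[0,1)$, one can choose a point $b$ of the cell, called a checkpoint of level $k_b=k$, so that:*

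*(a) for every $k$, any two checkpoints of level at least $k$ are more than $16^{k-1}$ apart;*

*(b) $f_{k_b}(b)$ is at most $8$ times the average of $f_{k_b}$ over the $k_b$-cell of $b$;*

*(c) for every multiple $h\le k_b$ of $\Delta$, $g_h(b)$ is at most $4$ times the average of $g_h$ over the $h$-cell of $b$.*

We treat the levels in descending order. Let $Q$ be a $k$-cell. By (a) for level $k+1$, it contains at most one checkpoint of higher level. Among its sixteen $(k-1)$-cells, forbid the first, the last, the one holding that checkpoint, and the neighbors of the latter. Any choice outside these at most five subcells preserves (a).

Draw $b$ uniformly from $Q$, and put $h_j=(\lfloor k/\Delta\rfloor+1-j)\Delta$ for $j\ge0$. Thus $h_1,h_2,\dots$ are the multiples of $\Delta$ that are at most $k$. Let $E_0$ be the event that $b$ is forbidden or violates (b). For $j\ge1$, let $E_j$ be the event that $b$ violates (c) for $h=h_j$. Markov's inequality gives

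$$\Pr[E_0]\le\tfrac5{16}+\tfrac18<\tfrac12,\qquad \Pr[E_j\mid\text{the }h_j\text{-cell of }b]\le\tfrac14\quad(j\ge1).$$

Each $E_j$ is determined by the $h_{j+2}$-cell of $b$. For $j\ge1$, this holds because $g_h$ is constant on $(h-2\Delta)$-cells. For $j=0$, the pieces counted in $f_k$ have $h_P-2\Delta\ge h_2$, and also $k-1\ge h_2$.

Let $G_j$ be the event that none of $E_0,\dots,E_j$ occurs, and let $G_{-1}$ be the sure event. We claim that $\Pr[G_j]\ge\frac12\Pr[G_{j-1}]$. This is true for $j=0$. For $j\ge1$, the event $G_{j-2}$ is determined by the $h_j$-cell of $b$. By induction,

$$\Pr[E_j\cap G_{j-1}]\le\Pr[E_j\cap G_{j-2}]\le\tfrac14\Pr[G_{j-2}]\le\tfrac12\Pr[G_{j-1}],$$

which proves the claim. Only finitely many $g_h$ are nonzero, so with positive probability no $E_j$ occurs. □

Let $B$ be the set of checkpoints. Then $|B|\le2\cdot16^{-k_0}\le192n$.

**Step 3: setting the price.** For each position $I$, there is a unique $k\in[k_0,-1]$ with $2\cdot16^k\le y(I)<32\cdot16^k$. The interval $I$ contains a whole $k$-cell. Fix one such cell and denote its checkpoint by $b(I)$. Since admissible positions minimize $y$,

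$$k_{b(I)}\ge\sigma_P\quad\text{whenever $I$ is a position of the task of $P$.} \tag{3}$$

Call a checkpoint *high* for $P$ if its level is at least $h_P$. Lemma 2(a), the choice of $\Delta$ and (2) give

$$y(I_P^+)\le54K\cdot16^{\sigma_P+1}\le16^{h_P-1}. \tag{4}$$

By Lemma 3(a), $I_P^+$ contains at most one high checkpoint. We distinguish three kinds of pieces.

- $P$ is **ordinary** if $I_P$ contains no high checkpoint. We put $H_P=I_P$.
- $P$ is **movable** if $I_P$ contains a high checkpoint $b_P$ and some position of the task misses the slot of $b_P$. The window is contiguous, so some position ends just before that slot or starts just after it. We take it as $H_P$. It lies in $I_P^+$.
- $P$ is **stuck** if $I_P$ contains a high checkpoint $b_P$ and every position of the task contains the slot of $b_P$. Then every position lies in $I_P^+$.

In the first two cases, $H_P$ is a position of the task that contains no high checkpoint. Give each checkpoint the quota

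$$c_b=\frac1{|B|}+2\sum_{P\text{ not stuck},\ b\in H_P}\mu_P\,e^{(k_b-\sigma_P)/\Delta}. \tag{5}$$

Let $V=17+\lceil3\log_2n\rceil$. For $v\in[0,V]^B$, set $p_t=M^{u_t}$. Here $u_t$ is the largest $v_b$ among the checkpoints in slot $t$, or $0$ if there are none. Writing $i(P)$ for the task of $P$, define the mass charged to $b$ as

$$F_b(v)=\sum_{P\text{ not stuck}}\mu_P\sum_{I:\ b(I)=b}\pi_{i(P),I}(p).$$

LEMMA 4: *There is a $v\in[0,V]^B$ with $F_b(v)\le c_b$ for every checkpoint $b$.*

By (A1), $F$ is continuous, so we may take $v$ as in (1). For integers $j\ge1$, let

$$B_j=\{b:v_b\ge j\},\qquad W_j=\sum_{b\in B_j}e^{-k_b/\Delta}c_b.$$

Suppose that a piece $P$ charges positive mass to $B_{j+1}$. Its task then takes, with positive probability, a position $I$ with $p[I]\ge M^{j+1}$. By (A2), $p[H_P]\ge M^j$, so $H_P$ contains a checkpoint of $B_j$. Using (1), then (3), then (5), we get

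$$W_{j+1}\le\sum_{b\in B_{j+1}}e^{-k_b/\Delta}F_b(v)\le\sum_{\substack{P\text{ not stuck}\\ H_P\cap B_j\ne\emptyset}}\mu_P\,e^{-\sigma_P/\Delta}\le\tfrac12W_j.$$

The last sum is also at most $e^{-k_0}\sum_ir_i\le96n^2$. Hence $W_2\le96n^2$, and

$$W_V\le2^{2-V}\cdot96n^2<\frac1{192n}.$$

A single checkpoint in $B_V$ would contribute at least $1/|B|\ge1/(192n)$ to $W_V$. So $B_V$ is empty, and (1) gives $F_b(v)\le c_b$ for all $b$. □

**Step 4: bounding the load.** Let $p$ be the price given by Lemma 4. Fix a slot $t$, and a point $z$ in it as in Lemma 2(b). Call a checkpoint $b$ *near* if $|b-z|<32\cdot16^{k_b}$. Each level has at most 65 near checkpoints.

If a position $I$ covers slot $t$, it contains both $z$ and $b(I)$, so $b(I)$ is near. A stuck piece can load slot $t$ only if $z\in I_P^+$. Lemma 4 and (5) therefore give

$$L_t(p)\le1+2\sum_{P\text{ not stuck}}\ \sum_{\substack{b\text{ near}\\ b\in H_P}}\mu_P\,e^{(k_b-\sigma_P)/\Delta}+\sum_{\substack{P\text{ stuck}\\ z\in I_P^+}}\mu_P. \tag{6}$$

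Every checkpoint in $H_P$ has level below $h_P\le\sigma_P+2\Delta$. So for each $P$, the inner sum in (6) is at most

$$65e^2\mu_P\sum_{j\ge1}e^{-j/\Delta}\le500\Delta\,\mu_P. \tag{7}$$

We split the terms of the two sums in (6) into three groups.

*Ordinary pieces, with $k_b\le\sigma_P$.* A piece with such a term has $\operatorname{dist}(z,I_P)\le32\cdot16^{\sigma_P}$. By (7), these terms sum to at most $500\Delta N_0(z)=O(\Delta)$.

*Ordinary pieces, with $\sigma_P<k_b<h_P$.* These terms sum to at most $e^2\sum_{b\text{ near}}f_{k_b}(b)$. The cells of the near checkpoints of level $k$ are disjoint and lie within $33\cdot16^k$ of $z$. By Lemma 3(b) and the bounds on $\hat I_P$,

$$\sum_{b\text{ near},\ k_b=k}f_k(b)\le\frac8{16^k}\int_{|x-z|\le33\cdot16^k}f_k(x)\,dx\le8\cdot34\sum_{P:\ \sigma_P<k<h_P}\varphi_{P,k}(z).$$

Summing over $k$ bounds this group by $272e^2N_1(z)=O(\Delta)$.

*Movable and stuck pieces.* By (7), each such piece adds at most $1000\Delta\mu_P$ to (6). It suffices to show that the pieces which appear have total mass $O(1)$.

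Let $P$ be one of them, and write $h=h_P$. Then $z$ is within $32\cdot16^{h-1}$ of $I_P^+$, so (4) gives $|z-b_P|<3\cdot16^h$. By Lemma 3(a), at most 97 checkpoints of level at least $h$ are this close to $z$. For each such checkpoint $b$, the pieces with $h_P=h$ and $b_P=b$ have total mass at most $g_h(b)$. The $h$-cell of $b$ lies within $4\cdot16^h$ of $z$, so Lemma 3(c) gives

$$g_h(b)\le\frac4{16^h}\int_{|x-z|\le4\cdot16^h}g_h(x)\,dx\le4\cdot34\sum_{P:\ h_P=h}\varphi_{P,h}(z).$$

Summing over $b$ and $h$, the total mass is at most $97\cdot136\,N_2(z)=O(1)$.

All three groups contribute $O(\Delta)$, with absolute constants. Hence $L_t(p)=O(\log2K)$, and Theorem 2 follows. □

The constant $M$ affects only the spread of the prices, so a less responsive population does not have a worse load bound. We have not optimized $C$, and it is large. For a day of 24 slots, Theorem 1 gives the better number. Theorem 2 shows that the loss grows at most doubly logarithmically as slots become finer and task lengths more varied.

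## IV. Price Setting with HVC

We now add cooling devices, using a linear form of the heat exchange model in [1]. Let $\theta_t$ be the amount by which a room is cooler than its tolerable temperature, measured in units of energy. Then

$$\theta_0=0,\qquad\theta_t=a\,\theta_{t-1}+x_t-\gamma_t.$$

Here $x_t$ is the consumption of the device, $\gamma_t\ge0$ is the heat gain, and $a\in(0,1)$ is the fraction of cooling retained per slot. Put $\kappa=1/(1-a)$. Comfort requires $0\le\theta_t\le\Theta$, and the operating limit requires $0\le x_t\le X$. In this section, $OPT$ is the least peak over all fractional appliance schedules and all feasible cooling profiles.

A home that minimizes its maximum cost will pre-cool even when most of the cooling leaks away. The $minMax_{HVC}$ heuristic of [1] does not pre-cool for this purpose, so the next theorem concerns the objective and not that heuristic.

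THEOREM 3: *For every $n$ and $a$, there is a population with $\Theta=4\kappa$, $X=4$ and $OPT\le2$ that has the following property. Suppose that each household exactly minimizes its maximum slot cost, with arbitrary tie-breaking and with dithering of any size $0\le\delta\le1$. Then under every price vector, some slot has expected load at least $\frac12\sqrt{n/\kappa}$.*

Take $n$ households that each have one task of length one and rate one, with the whole horizon as its window. For each slot $j$, add a household that has only a cooling device, with $\gamma_j=1$ and $\gamma_t=0$ for $t\ne j$. Placing one task in each slot and letting device $j$ run only in slot $j$ gives peak 2.

Scale the prices so that the smallest is 1. Call slot $t$ *cheap* if $p_t\le2$, and let $N$ be the number of cheap slots. Every task goes to a cheap slot, so some slot has expected load at least $n/N$.

Now let $j$ be cheap, and write $w_s=1/\tilde p_s$ for the dithered prices of cooling household $j$. Then $w_s\le1$ for every slot, and $w_s\ge1/4$ for every cheap slot. Hence

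$$D=\sum_{s\le j}a^{j-s}w_s\in[1/4,\ \kappa].$$

Consider the profile with $x_s=w_s/D$ for $s\le j$ and $x_s=0$ afterwards. It has $x_s\le4$, $0\le\theta_t\le4\kappa$ for $t<j$, and $\theta_t=0$ for $t\ge j$. So it is feasible, and its maximum cost is $1/D$.

Every optimal profile therefore has $x_s\le w_s/D$ for all $s$. The constraint $\theta_j\ge0$ reads $\sum_{s\le j}a^{j-s}x_s\ge1$, which forces equality for all $s\le j$. In particular, the household draws at least $1/(4\kappa)$ in the first cheap slot.

This holds for all $N$ cheap values of $j$. So some slot has expected load at least

$$\max\Big\{\frac nN,\ \frac N{4\kappa}\Big\}\ge\frac12\sqrt{n/\kappa}.\qquad\square$$

The appliances need many cheap slots, while each further cheap slot draws more pre-cooling into the first one. A cap on the cooling devices removes this conflict.

THEOREM 4: *Cap each cooling device, slot by slot, at its consumption in an optimal solution. Suppose that the resulting appliance placements satisfy (A1) and (A2). Then all comfort constraints can be met, and some price vector gives expected load at most $\big(1+\min\{l_{max},\,C\log_2(2K)\}\big)\,OPT$ in every slot.*

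The optimal cooling profiles respect the caps, so comfort is attainable. Any profiles that respect the caps add at most $OPT$ to each slot. The optimum for the appliances alone is at most $OPT$, and Theorems 1 and 2 apply to them. □

The hypothesis holds for dithered homes that lexicographically minimize their slot costs over appliances and cooling together. Indeed, the exchange in Lemma 1(b) leaves the cooling profile unchanged.

## V. Example Study

We give four instances that show the role of each part of the results. Unless stated otherwise, each task has rate one and belongs to its own household.

**Continuity is needed.** Take $n$ one-slot tasks whose window is the whole horizon, all run by the same deterministic controller. Under any price they choose the same slot. The peak is $n$, while $OPT=1$.

**Market-clearing prices do not suffice.** In the same instance, give each household a fixed load of $1/n$ in each of the slots $2,\dots,n$, modeled as one-slot tasks. The optimal fractional schedule is flat at $OPT=2-1/n$ and has flexible load in every slot. By complementary slackness, the LP dual prices are uniform. Under these prices, $minMax$ with dithering $\delta<1/n$ sends every flexible task to slot 1, giving peak $n$. Theorem 1 shows that a different price attains $OPT$.

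**Longer tasks force some loss.** Take five slots, with fixed one-slot tasks in slots 1 and 3. Add a task of length 4 with window $\{1,\dots,5\}$ and a task of length 2 with window $\{1,2,3\}$. Starting the former late and the latter early gives peak 2.

Let both homes run $minMax$ with the same $\delta$. The long task starts late exactly when $\tilde p_1>\max\{\tilde p_2,\dots,\tilde p_5\}$. The short task starts late exactly when $\tilde p_1>\max\{\tilde p_2,\tilde p_3\}$. The probabilities $\alpha$ and $\alpha'$ of these events satisfy $\alpha\le\alpha'$. Since $L_1=3-\alpha-\alpha'$ and $L_3=2+\alpha'$, we have $L_1+2L_3\ge7$. Every price thus loses a factor of at least $7/6$.

**The price spread is needed.** Let $n=g^T$ for an integer $g\ge2$, and let $M\ge16$. For each $j=1,\dots,T$, take $g^j$ one-slot tasks with window $\{1,\dots,g^j\}$. Spreading group $j$ over the slots of its window after $g^{j-1}$ shows that $OPT\le2$.

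Each controller dithers with $\delta\le1$. It takes the earliest slot whose dithered price is at most $M/2$ times the smallest dithered price in its window. This rule satisfies (A1) and (A2).

Let $\nu_j$ be the smallest price among the first $g^j$ slots. If $\nu_{j-1}\le(M/4)\nu_j$, then all of group $j$ lands in the first $g^{j-1}$ slots, and some expected load is at least $g$. Keeping every expected load below $g$ therefore requires $\nu_0/\nu_T>(M/4)^T$. So in the worst case, any constant-factor guarantee needs a price spread of $M^{\Omega(\log n)}$. This matches Theorem 2 up to the constant in the exponent.

## VI. Conclusion

We have studied how much peak shaving one day-ahead price can obtain from homes that follow the minmax objective. For non-preemptive appliance tasks and controllers that are continuous and price-sensitive, the best price is within $O(\log\log n)$ of direct control in expected load. This covers dithered $minMax$ homes. For homes that pre-cool under the same objective, the loss can be $\Omega(\sqrt n)$ at a fixed heat loss rate, and individual caps on the cooling devices remove it.

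Two questions remain open. We do not know whether the factor $O(\log 2K)$ can be replaced by a constant, since our lower bound for appliances is only $7/6$. We also do not know whether prices with this guarantee can be computed efficiently or learned from aggregate meter readings.
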